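\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{Doubly Exponential Pseudoskeletons for Partition Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matrix of rank greater than $r$ has a nonsingular submatrix of side $r+1$. We show that for the partition rank of $n$-mode tensors over any field, the corresponding subtensor may need a side of length $r^{2^{\Omega(n)}}$. The bound applies to all modewise linear compressions and to border rank. It follows that the closure of the set of tensors of partition rank at most $r$ cannot be defined by equations of smaller degree. In the other direction, there is always a subtensor of side $r^{2^{O(n)}}$ from which every exact or approximate decomposition of length $r$ extends. For slice rank, the optimal side is of order $r^{n-1}$.
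\end{abstract}

\maketitle

\section{Introduction}

A pseudoskeleton, or CUR, decomposition \cite{GTZ} rebuilds a matrix from a few of its columns and rows. It is exact when their intersection, the core, has the same rank as the matrix, and the side of the core can be taken equal to that rank. Cai et al.~\cite{CHHN} characterized the analogous decompositions of tensors, and Hamm \cite{Hamm} extended the characterizations to arbitrary fields and generalized inverses. These results concern multilinear rank. They give no small core for a tensor of small slice rank \cite{ST} or partition rank \cite{Naslund}, since its multilinear rank can be arbitrarily large.

For these two ranks, it is already difficult to say how large a core must be in order to retain the rank. Karam \cite{Karam} proved that tensors of high rank have bounded subtensors of high rank, and Draisma and Karam \cite{DK} gave polynomial bounds. Methawisal \cite{Meth} showed that linear sides retain a constant fraction of the slice rank and, over perfect fields, of the partition rank. All of these results lose some rank, and an exact version is Conjecture 3.8 of \cite{Karam}. Exact cores of bounded size exist over a fixed finite field \cite{BDR}, and for border rank they exist by topological Noetherianity (see \cite{Draisma} and \cite[Remark 1.3.4]{BDR}). Neither argument gives a size; some small symmetric cases are made explicit in \cite{FGOV}. As for lower bounds, an example of Gowers shows that side $r$ may retain only $59r/60$ of a slice rank $r$ \cite[Section 2]{Karam}. These works give no superlinear lower bound.

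Our main result is that exact cores for partition rank can be doubly exponential in the number $n$ of modes. We construct tensors of partition rank $r+1$ whose rank drops whenever the first mode is compressed, by any linear map, to dimension less than
\[(r/8)^{\theta_n},\qquad \theta_n=\tfrac12\,(3/2)^{\lfloor (n-9)/2\rfloor}.\]
Their border partition rank is also $r+1$. Thus the same lower bound holds for the sizes in the finiteness theorems of \cite{BDR,Draisma}, and for the degree of any system of equations which is to play the role of minors. We complement this with an upper bound of the same shape, valid for border ranks and for linear families of tensors, which contains Karam's conjecture. The optimal exponent of $r$ is therefore $2^{\Theta(n)}$, although we do not determine the base. For slice rank, we show that the exponent is exactly $n-1$.

Several ingredients are borrowed. The packing of many relations into one generator follows McCullough \cite{McC}, and its iteration is in the spirit of Mayr and Meyer \cite{MM}. Lemma \ref{LEM:Weights} is a form of the argument of Sawin and Tao \cite{ST}. Lemma \ref{LEM:Count} counts Buchberger pairs independently of the number of variables (compare \cite{DLL}) and over a valued field (compare \cite{CM}). The use of a generic projection to select representatives goes back to Lov\'asz \cite{Lovasz}.

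Section \ref{SEC:Prelim} translates ranks into statements about ideals. The lower bound is proved in Section \ref{SEC:Lower} and the upper bound in Section \ref{SEC:Upper}. Section \ref{SEC:Other} treats slice rank and answers a question from \cite{DK} related to Schur complements.

\section{Preliminaries}\label{SEC:Prelim}

Let $\F$ be any field, let $n\geq3$, and write $[n]=\{1,\dots,n\}$. For $\T\in\F^{d_1\times\cdots\times d_n}$, the subtensor on the index sets $I_j\subset[d_j]$ is $\T(I_1,\dots,I_n)$, and the mode-$j$ unfolding is $\T_{(j)}$. The modewise product is defined by $(\T\times_jW)_{(j)}=W\T_{(j)}$. A generalized inverse of a matrix $U$ is any $U^\sim$ with $UU^\sim U=U$. The model for our results is the following.

\begin{theorem}[{\cite[Theorem 4.2]{Hamm}}]
Let $\mathcal R=\T(I_1,\dots,I_n)$ and $U_j=\mathcal R_{(j)}$, and let $C_j$ be the matrix of the mode-$j$ fibers of $\T$ which pass through $\mathcal R$. Then $\rank(U_j)=\rank(\T_{(j)})$ for all $j$ if and only if $\T=\mathcal R\times_{j=1}^nC_jU_j^\sim$ for some, equivalently all, generalized inverses.
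\end{theorem}

\subsection{Decompositions and ranks}

Give mode $j$ the variables $x_{j,i}$, $i\in[d_j]$. A \emph{form of type} $S\subset[n]$ is a linear combination of the monomials $\prod_{j\in S}x_{j,i_j}$. We identify tensors with forms of type $[n]$. Passing to a subtensor sets variables to zero, and $\times_jW$ is the substitution $x_{j,i}\mapsto\sum_kW_{ki}x_{j,k}$.

Let $\OO=\F[[\eps]]$. A \emph{lift} of a form over $\F$ is a form of the same type over $\OO$ which is congruent to it modulo $\eps$.

\begin{definition}
A \emph{decomposition of length $r$} is an identity
\[\T=\sum_{k=1}^r\prod_{S\in P_k}f_{k,S},\]
where each $P_k$ is a partition of $[n]$ into at least two blocks and $f_{k,S}$ has type $S$. An \emph{approximate decomposition} of $\T$ is a decomposition over $\F((\eps))$ of a lift of $\T$. Given a nonempty family $\mathsf P$ of such partitions, the \emph{$\mathsf P$-rank} is the least length of a decomposition with all $P_k\in\mathsf P$. The \emph{border $\mathsf P$-rank} is defined in the same way from approximate decompositions.
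\end{definition}

Partition rank allows all partitions, and slice rank allows those of the form $\{\{j\},[n]\setminus\{j\}\}$. When $\F$ is algebraically closed, the tensors of border rank at most $r$ form the Zariski closure of those of rank at most $r$, by the usual curve selection argument \cite[\S20.6]{BCS}. Partition rank and border partition rank can differ \cite{BD}.

\subsection{Ideals and their limits}

Single out one mode, by default the last. The \emph{slices} of $\T$ are the coefficients of the variables of that mode. They have type $[n-1]$, which we call the \emph{full} type. An \emph{$r$-ideal} is an ideal in the variables of the modes $[n-1]$ which is generated by at most $r$ forms of nonempty types. In each term of a decomposition, multiply together the factors which omit mode $n$. This shows that \emph{$\T$ has partition rank at most $r$ if and only if its slices lie in an $r$-ideal}. For slice rank, each generator must be linear or of full type.

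For an $r$-ideal $\fa$, let $\fa_S$ be its space of forms of type $S$. Let $\fa_S^<\subset\fa_S$ be spanned by the multiples of forms in $\fa$ of strictly smaller type, and put
\[\nu_S=\dim\fa_S/\fa_S^<.\]
Then $\sum_S\nu_S\leq r$, and representatives of bases of these quotients generate $\fa$.

The \emph{limit} $\ov V$ of a subspace $V\subset\F((\eps))^d$ is the reduction of $V\cap\OO^d$ modulo $\eps$. It has the same dimension as $V$, and elements of $V\cap\OO^d$ which reduce to a basis of $\ov V$ form an $\OO$-basis of $V\cap\OO^d$. If some vectors are independent modulo $\ov V$, then their lifts are independent modulo $V$.

An $r$-ideal $\fa$ over $\F((\eps))$ has in the same way a limit ideal $\ov\fa$ over $\F$, and \emph{$\T$ has border partition rank at most $r$ if and only if its slices lie in such a limit}. Every $r$-ideal over $\F$ is the limit of its own extension to $\F((\eps))$. Let $L$ be the span of the linear forms in $\fa$. The dimension of $(L)_S$ depends only on the dimension of $L$ in each mode, so the limit of $(L)_S$ is $(\ov L)_S$. Hence
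\begin{equation}\label{EQN:Low}
\nu_S=\dim\ov\fa_S\quad\text{if }|S|=1,\qquad
\nu_S=\dim\ov\fa_S/(\ov L)_S\quad\text{if }|S|=2.
\end{equation}

We use Hensel's lemma in the following form. If the reductions of some polynomials over $\OO$ vanish at a point and have linearly independent differentials there, then the polynomials have a common zero over $\OO$ which reduces to that point. In particular, this applies to linear equations with independent reductions.

\section{Lower Bounds for Partition Rank Pseudoskeletons}\label{SEC:Lower}

The following is our main theorem.

\begin{theorem}\label{THM:Lower}
Let $n\geq9$ and $\theta_n=\frac12(3/2)^{\lfloor(n-9)/2\rfloor}$. For infinitely many $r$, there are an $n$-mode tensor $\T$ with entries in $\{0,\pm1\}$ and a set $\Sigma\subset[d_1]$ with $|\Sigma|\geq(r/8)^{\theta_n}$ such that the following hold over every field $\F$.
\begin{enumerate}[(i)]
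\item\label{ITEM:Rank} The partition rank and border partition rank of $\T$ both equal $r+1$.
\item\label{ITEM:Drop} If the columns of $W(:,\Sigma)$ are linearly dependent, then $\T\times_1W$ has partition rank at most $r$. In particular, every subtensor of partition rank $r+1$ has $I_1\supset\Sigma$.
\item\label{ITEM:Degree} If $\F$ is algebraically closed, then every polynomial of degree less than $|\Sigma|$ which vanishes on the tensors of partition rank at most $r$ also vanishes at $\T$. Thus such polynomials do not define the closure of that set, even set-theoretically.
\end{enumerate}
\end{theorem}

The exponent $\theta_n$ exceeds $1$ for $n\geq13$ and exceeds $n-1$ for $n\geq31$.

The construction has two parts. We first find ideals with few generators which imply very many linear relations in one mode. This alone does not suffice, because these ideals lie in other ideals with still fewer generators. We therefore modify the generators so that no cheaper ideal contains them, even in the limit.

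\subsection{Lemmata on ideals}

Let $\fa$ be an $r$-ideal over $\F((\eps))$, and fix a lexicographic order. Call a monomial \emph{leading} if it is the largest monomial of a form in $\ov\fa$, and \emph{minimal} if in addition no proper divisor of it is leading.

\begin{lemma}\label{LEM:Count}
There are at most $r^{2^{n-3}}$ minimal monomials. If every generator of $\fa$ is linear or of full type, there are at most $r$.
\end{lemma}

\begin{proof}
Let $\mu_1,\mu_2,\dots$ be the minimal monomials. Choose forms $f_i\in\fa$ over $\OO$ whose reductions are monic with largest monomial $\mu_i$. If $\mu$ is leading and $\mu_i\mid\mu$, write $[\mu,i]=(\mu/\mu_i)f_i$, and fix one such index $i(\mu)$ for each $\mu$. The products $[\mu,i(\mu)]$ of type $S$ reduce to a basis of $\ov\fa_S$. They are therefore an $\OO$-basis of the forms in $\fa_S$ with coefficients in $\OO$. It follows that $\fa_S^<$ is spanned by the products $[\mu,i]$ in which $\mu$ has type $S$ and is not minimal.

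Take one of these products with $i\neq i(\mu)$, and put $\eta=\lcm(\mu_i,\mu_{i(\mu)})$. Suppose that $\eta\neq\mu$, and expand $[\eta,i]-[\eta,i(\mu)]$ in the $\OO$-basis of its type. Modulo $\eps$, only elements $[\eta',i(\eta')]$ with $\eta'<\eta$ occur. Multiplying by $\mu/\eta$ gives a relation among the spanning products. Modulo $\eps$, it expresses $[\mu,i]$ in terms of $[\mu,i(\mu)]$ and products $[\mu',i']$ with $\mu'<\mu$. These relations are triangular modulo $\eps$, and hence independent. If instead $\eta=\mu$, then the product is determined by the pair $\{i,i(\mu)\}$.

Let $\pi_S$ be the number of pairs of minimal monomials of degree less than $|S|$ whose least common multiple has type $S$. We have shown that $\dim\fa_S^<$ is at most $\pi_S$ plus the number of nonminimal leading monomials of type $S$. There are $\dim\fa_S$ leading monomials of type $S$, so at most $\nu_S+\pi_S$ of them are minimal.

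Let $G_k$ be the number of minimal monomials of degree at most $k$, plus $\sum_{|S|>k}\nu_S$. The leading monomials of $(\ov L)$ are the multiples of its leading variables, so \eqref{EQN:Low} gives $G_2\leq r$. The count above gives $G_{k+1}\leq G_k+\binom{G_k}2\leq G_k^2$, whence $G_{n-1}\leq r^{2^{n-3}}$.

In the second case, $\ov\fa$ agrees with $(\ov L)$ except in the full type, where its dimension is larger by at most $r-\dim L$.
\end{proof}

\begin{lemma}\label{LEM:Local}
Suppose that there are $G$ minimal monomials, and call a variable \emph{special} if it divides one of them.
\begin{enumerate}[(i)]
\item If a form $xf$ lies in $\ov\fa$ and the variable $x$ is not special, then $f\in\ov\fa$.
\item If $f\notin\ov\fa$ has full type, then there is a substitution $\rho$, which keeps at most $G+1$ variables in each mode and sets the others to zero, such that $\rho(f)\notin\rho(\ov\fa)$.
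\end{enumerate}
\end{lemma}

\begin{proof}
After subtracting an element of $\ov\fa$, we may assume that no monomial of $f$ is leading. In (i), no monomial of $xf$ is then divisible by a minimal monomial, so $xf=0$.

In (ii), keep the special variables and the variables of one monomial of $f$. The reduction of each $[\mu,i(\mu)]$ is either killed by $\rho$ or retains its largest monomial $\mu$. Thus the largest monomial of every nonzero form in $\rho(\ov\fa)$ is leading. The nonzero form $\rho(f)$ contains no leading monomial.
\end{proof}

Call a finite family $\mathsf U$ of nonzero forms \emph{weighted} if no monomial occurs in two of its members, and the variables can be given distinct real weights which make every member homogeneous. For a set $X$ of variables, put
\[\cost_{\mathsf U}(X)=|X|+\#\{u\in\mathsf U:u\notin(X)\}.\]

\begin{lemma}\label{LEM:Weights}
Let $\mathsf U$ be weighted and let $L$ be a space of linear forms. There is a set $X$ of $\dim L$ variables such that the members of $\mathsf U$ outside $(X)$ are linearly independent modulo $(L)$.
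\end{lemma}

\begin{proof}
Let $X$ consist of the heaviest variables of the nonzero elements of $L$. Reduction modulo $(L)$ replaces each variable of $X$ by a combination of lighter variables outside $X$. Consider a nontrivial combination of members of $\mathsf U$ outside $(X)$. Its part of highest weight is again such a combination, so it contains a monomial with no variable in $X$. The reduction fixes all monomials of this kind and lowers the weight of all others. Hence that monomial survives.
\end{proof}

\subsection{Packing many relations into few forms}\label{SEC:Pack}

For the rest of this section we name modes by letters, and a variable carries the letter of its mode. Put $\ell=\lfloor(n-7)/2\rfloor$, and let $m>1$ be a power of $2^{2^{\ell-1}}$. Define
\[m_1=m,\qquad m_{k+1}=\sqrt{m_1\cdots m_k}\quad(k<\ell),\qquad \Gamma_k=[m_1]\times\cdots\times[m_k].\]
Then $|\Gamma_k|=m^{(3/2)^{k-1}}$, and all $m_k$ are powers of $2$. Write $N=|\Gamma_\ell|=2^D$.

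We use $2\ell+3$ modes $p_1,q_1,\dots,p_\ell,q_\ell,a,b,v$, with the variables
\[p_{k,i}\ (0\leq i\leq m_k),\quad q_{k,j}\ (j\in[m_k]),\quad a_i,b_i\ (0\leq i\leq D),\quad v_*,\quad v_E\ (E\subset[D]).\]
For $\alpha\in\Gamma_k$, write $p^\alpha=p_{1,\alpha_1}\cdots p_{k,\alpha_k}$, and define $q^\alpha$ likewise. Put $\sigma_k=p_{k,0}q_{k,1}$. For $k\leq\ell$, the \emph{relations of level $k$} are the $m_k^2$ linearly independent forms
\[p_{k,i}q_{k,j}-\delta_{ij}\sigma_k,\qquad i,j\in[m_k].\]
The relations of level $\ell+1$ are the $N$ forms
\[a_0b_0v_*\qquad\text{and}\qquad a_0b_0v_E-a_ib_0v_{E\setminus\{i\}}\quad(\emptyset\neq E\subset[D],\ i=\max E).\]
For $2\leq k\leq\ell+1$, level $k$ has exactly $|\Gamma_{k-1}|$ relations. Enumerate them as $g_{k,\alpha}$, $\alpha\in\Gamma_{k-1}$, and pack them into the single form
\[h_k=\sum_{\alpha\in\Gamma_{k-1}}p^\alpha g_{k,\alpha}.\]
Let $\mathsf H$ consist of the relations of level $1$, the forms $h_2,\dots,h_{\ell+1}$, and the \emph{links} $a_ib_0+a_0b_i-a_0b_0$ for $i\in[D]$. Its size is $H=m^2+\ell+D$. Finally, put
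\[\tau_E=\sigma_1\cdots\sigma_\ell\,a_0b_0v_E.\]
For $\beta\in\{0,1\}^D$, let $\beta^E=\prod_{i\in E}\beta_i$ and $\mathsf B_\beta=\{a_i:\beta_i=0\}\cup\{b_i:\beta_i=1\}$.

\begin{lemma}\label{LEM:Unpack}
For all $\beta$ and $E$, the ideal $(\mathsf H,\mathsf B_\beta)$ contains $\tau_E-\beta^E\tau_\emptyset$.
\end{lemma}

\begin{proof}
We work modulo this ideal. We claim that for $k\leq\ell$,
\[p^\alpha q^{\alpha'}\equiv\delta_{\alpha\alpha'}\,\sigma_1\cdots\sigma_k\qquad(\alpha,\alpha'\in\Gamma_k).\]
For $k=1$ these are the relations of level $1$. If the claim holds for $k$, then
\[0\equiv q^\alpha h_{k+1}\equiv\sigma_1\cdots\sigma_k\,g_{k+1,\alpha}\qquad(\alpha\in\Gamma_k).\]
For $k<\ell$, this gives the claim for $k+1$. The links and $\mathsf B_\beta$ give $a_ib_0\equiv\beta_ia_0b_0$, so the case $k=\ell$ gives $\tau_E\equiv\beta_i\tau_{E\setminus\{i\}}$ for $i=\max E$. The lemma follows by induction on $|E|$.
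\end{proof}

The remaining form $\tau_\emptyset$ stays outside the ideal, even after perturbation. This is why the number of relations at each level was matched exactly to $|\Gamma_{k-1}|$.

\begin{lemma}\label{LEM:Stable}
Let $\mathsf B$ consist of one of $a_i$, $b_i$, $a_ib_i$ for each $i\in[D]$. Choose one lift of each member of $\mathsf H\cup\mathsf B$. The ideal which these lifts generate over $\F((\eps))$ contains no lift of $\tau_\emptyset$.
\end{lemma}

\begin{proof}
Put $\beta_i=1$ if $b_i\in\mathsf B$, and $\beta_i=0$ otherwise. The links and the members of $\mathsf B$ vanish at the point $a_0=b_0=1$, $(a_i,b_i)=(\beta_i,1-\beta_i)$. With $a_0$ and $b_0$ held fixed, their differentials there are $da_i+db_i$ and one of $da_i,db_i$, for each $i$. By Hensel's lemma their lifts have a common zero over $\OO$ which reduces to this point. Substitute that zero for the variables of the modes $a$ and $b$. Modulo $\eps$, the relations of level $\ell+1$ become the independent linear forms $v_*$ and $v_E-\beta_iv_{E\setminus\{i\}}$.

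Let $\ov\lambda_{\ell+1}$ be evaluation at $v_*=0$, $v_E=\beta^E$. For $k\leq\ell$, let $\ov\lambda_k$ be a functional on the forms of type $\{p_k,q_k\}$ with $\ov\lambda_k(\sigma_k)=1$ and $\ov\lambda_k(p_{k,i}q_{k,j})=\delta_{ij}$ for $i,j\in[m_k]$. Each $\ov\lambda_k$ kills the relations of level $k$.

We lift these functionals to functionals $\lambda_k$ over $\OO$, one at a time. Since the relations of level $1$ are independent, we can choose $\lambda_1$ to kill their lifts. For $k\geq2$, let $\tilde h_k$ be the lift of $h_k$, and require that
\[(\lambda_1\otimes\cdots\otimes\lambda_k)(q^\alpha\tilde h_k)=0\qquad(\alpha\in\Gamma_{k-1}).\]
These are linear equations in $\lambda_k$. Their reductions are the independent equations $\lambda_k(g_{k,\alpha})=0$, which $\ov\lambda_k$ satisfies. Hence the required $\lambda_k$ exists.

The monomials $q^\alpha$ span all forms of type $\{q_1,\dots,q_{k-1}\}$. Therefore $\lambda_1\otimes\cdots\otimes\lambda_{\ell+1}$ kills every multiple of a generator which has the type of $\sigma_1\cdots\sigma_\ell v_\emptyset$. Its value on any lift of $\tau_\emptyset$, after the substitution, is $1$ modulo $\eps$.
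\end{proof}

\subsection{Making the generators rigid}

Set
\[A=2(D+H)+1,\qquad r=3A+D+H,\qquad Q=n(2r)^{2^{n-3}}.\]
By Lemma \ref{LEM:Count}, the limit of a $2r$-ideal has fewer than $Q$ special variables.

Add three modes $x,y,z$. They contain variables $x_0,y_0,z_0$ and, for each $t\in[A]$, a block of eight further variables $x_1,x_2,y_1,y_2,y_3,z_1,z_2,z_3$ (we suppress $t$ when discussing a single block). Each block has the forms
\begin{gather*}
u_1=x_1y_2-x_2y_1+x_0y_3,\qquad u_2=y_1z_2-y_2z_1,\qquad u_3=x_2z_1-x_1z_2+x_0z_3,\\
w_1=y_3z_1+y_1z_3,\qquad w_2=y_3z_2+y_2z_3.
\end{gather*}
The $u_j$ are perturbed minors of a $2\times3$ matrix, and expansion gives
\begin{equation}\label{EQN:Syzygy}
z_iu_1+x_iu_2+y_iu_3=x_0w_i\qquad(i=1,2).
\end{equation}
Let $\mathsf U$ consist of the $3A$ forms $u_{t,j}$, and let $\mathsf U^+$ consist of these and the $2A$ forms $w_{t,i}$.

\begin{lemma}\label{LEM:Block}
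The families $\mathsf U$ and $\mathsf U^+$ are weighted. For every $X$ we have $\cost_{\mathsf U}(X)\geq3A$, with equality only for $X=\emptyset$, and $\cost_{\mathsf U^+}(X)\geq4A$.
\end{lemma}

\begin{proof}
Give $x_0$ weight $0$. For each block choose generic reals $s_x,s_y,s_z$. Give $x_i,y_i,z_i$ the weights $s_x+i$, $s_y+i$, $s_z+i$ for $i=1,2$, and give $y_3,z_3$ the weights $s_x+s_y+3$ and $s_x+s_z+3$. All other variables receive generic weights. This proves the first claim.

Suppose that $X$ contains $c$ of the eight variables of a block. Each of the five forms needs at least two of its block variables in $X$ in order to lie in $(X)$. Each block variable occurs in at most two of the $u_j$, and in at most three of the five forms. Thus at most $c$ of the $u_j$ lie in $(X)$, and the block contributes at least $3$ to $\cost_{\mathsf U}(X)$. If $c\leq3$, then at most $\lfloor3c/2\rfloor\leq c+1$ of the five forms lie in $(X)$. So for every $c$ the block contributes at least $4$ to $\cost_{\mathsf U^+}(X)$.

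If $\cost_{\mathsf U}(X)=3A$, then $X$ contains only block variables, and in each block exactly $c$ of the $u_j$ lie in $(X)$. Since $x_0\notin X$, each of $u_1,u_3$ needs three variables, so equality in the count excludes both. Then $c\leq1$, which excludes $u_2$ as well. Hence $c=0$.
\end{proof}

For $h\in\mathsf H$, $t\in[A]$ and $i\in\{1,2\}$, let $\xi_{h,t,i}$ be a sum of $Q$ monomials of the same type as $h$. These monomials are made of new variables, each used only once. Define
\[F_h=y_0z_0h+\sum_{t,i}w_{t,i}\,\xi_{h,t,i},\qquad\omega=x_0y_0z_0.\]
By \eqref{EQN:Syzygy},
\begin{equation}\label{EQN:Recover}
x_0F_h\equiv\omega h\pmod{(\mathsf U)}.
\end{equation}
Thus the added sum disappears on multiplication by $x_0$. Its purpose is to make $F_h$ expensive to generate from forms of smaller type. Our family of forms is
\[\mathsf F=\mathsf U\cup\{a_ib_i:i\in[D]\}\cup\{F_h:h\in\mathsf H\}\cup\{\omega\tau_E:E\subset[D]\}.\]
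It uses $2\ell+6\leq n-1$ modes. In the next statement, the $n-1$ modes may contain any number of further variables.

\begin{proposition}\label{PROP:Rigid}
There is no $r$-ideal $\fa$ over $\F((\eps))$ with $\mathsf F\subset\ov\fa$.
\end{proposition}

\begin{proof}
Suppose that $\fa$ is such an ideal. Fix a generating set with $\nu_S$ members of each type $S$.

\emph{Step 1: generators of degree at most two.} Let $\nu'$ be the sum of the $\nu_S$ over $S\subset\{x,y,z\}$ with $|S|\leq2$, and let $\nu''$ be their sum over $S\subset\{a,b\}$. Apply Lemma \ref{LEM:Weights} to $\mathsf U$ and the linear forms of $\ov\fa$ in the modes $x,y,z$. By \eqref{EQN:Low} and Lemma \ref{LEM:Block},
\[\nu'\geq\cost_{\mathsf U}(X)\geq3A.\]
The same argument for the family $\{a_ib_i\}$ gives $\nu''\geq D$.

\emph{Step 2: the $F_h$ of any given type $S$ are independent modulo the limit of $\fa_S^<$.} Otherwise a nontrivial combination $F$ of them has a lift $\tilde F=\sum_kf_kc_k$. Here the $f_k$ are generators whose types are strictly contained in $S$, so the forms $c_k$ have nonempty types. Choose a mode $j\in S\setminus\{y,z\}$; note that $x\notin S$. By Step 1, at most $r-3A=D+H$ of the $f_k$ involve mode $j$. Adjoin the corresponding $c_k$ to $\fa$. The resulting ideal $\fb$ has at most
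\[r+D+H=4A-1\leq2r\]
generators. It contains the derivative of $\tilde F$ with respect to each variable of mode $j$, so $\ov\fb$ contains these derivatives of $F$.

Take $h$ such that $F_h$ occurs in $F$. For each $t$ and $i$, one of the $Q$ monomials of $\xi_{h,t,i}$ has no variable which is special for $\ov\fb$. Differentiate $F$ with respect to the mode-$j$ variable of that monomial, and cancel its other variables by Lemma \ref{LEM:Local}(i). This gives $w_{t,i}\in\ov\fb$. Hence $\mathsf U^+\subset\ov\fb$, and the argument of Step 1 shows that $\fb$ needs at least $4A$ generators, a contradiction.

\emph{Step 3: the generators of $\fa$.} By Step 2, the types of the $F_h$ contribute at least $H$ to $\sum_S\nu_S$. These types have at least four modes, so they were not counted in Step 1. Since $r=3A+D+H$, all our lower bounds are equalities and all other $\nu_S$ vanish.

In the modes $x,y,z$, Lemma \ref{LEM:Block} gives $X=\emptyset$. So $\fa$ has no linear forms in these modes, and lifts of $\mathsf U$ span its forms of degree two in them.

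Let $L_0$ be the span of the linear forms of $\ov\fa$ in the modes $a,b$, and let $V$ be the intersection of $(L_0)$ with the span of the $a_ib_i$, $i\in[D]$. From $\nu''=D$ and \eqref{EQN:Low} we get $\dim L_0+(D-\dim V)\leq D$. Let $Z$ be the set of those $i$ for which $a_ib_i$ occurs in an element of $V$. Over an infinite extension of $\F$, a generic element of $V$ is a bilinear form of rank $|Z|$ which lies in $(L_0)$. Therefore
\[|Z|\leq\dim L_0\leq\dim V\leq|Z|.\]
So $V$ is spanned by the $a_ib_i$ with $i\in Z$. As $(L_0)$ is prime, $L_0$ has a basis consisting of one of $a_i,b_i$ for each $i\in Z$. Let $\mathsf B$ consist of this basis and the $a_ib_i$ with $i\in[D]\setminus Z$. The latter forms are independent modulo $(L_0)$.

Choose a lift in $\fa$ of each member of $\mathsf U\cup\mathsf B\cup\{F_h\}$. We have shown that the lifts of type $S$ are $\nu_S$ in number and independent modulo $\fa_S^<$, for every $S$. Hence they generate $\fa$.

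\emph{Step 4: removing the modes $x,y,z$.} Consider the point at which $x_0=y_0=z_0=1$, $y_1=1$ in each block, and all other variables of these modes vanish. The forms $u_1,u_2,u_3$ of a block vanish there, and their Jacobian with respect to $y_3,z_2,z_3$ is the identity. By Hensel's lemma, the lifts of $\mathsf U$ have a common zero over $\OO$ which reduces to this point. Substitute that zero, and set to zero all remaining variables which do not appear in Section \ref{SEC:Pack}. The generators of $\fa$ become zero or lifts of the members of $\mathsf H\cup\mathsf B$. A lift of $\omega\tau_\emptyset$ in $\fa$ becomes a lift of $\tau_\emptyset$. This contradicts Lemma \ref{LEM:Stable}.
\end{proof}

\subsection{Proof of Theorem \ref{THM:Lower}}

Number the modes so that $v$ is the first. Multiply each $f\in\mathsf F$ by each of $Q$ monomials which complete it to full type. These monomials are made of new variables, each used only once; if $f$ already has full type, keep $f$ itself. Let $\T$ be the tensor with these slices, and let $\Sigma$ index the variables $v_E$. The entries of $\T$ are $0$ and $\pm1$.

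We have $r=7(m^2+\ell+2D)+3$ and $D=(3/2)^{\ell-1}\log_2m$. For all large admissible $m$ this gives $r\leq8m^2$, and so
\[|\Sigma|=m^{(3/2)^{\ell-1}}\geq(r/8)^{\theta_n}.\]

For $\beta\in\{0,1\}^D$, let $\fa_\beta$ be the $r$-ideal generated by $\mathsf U$, $\mathsf B_\beta$ and the $F_h$. It contains all the $a_ib_i$. By \eqref{EQN:Recover} and Lemma \ref{LEM:Unpack},
\begin{equation}\label{EQN:Targets}
\omega\tau_E\equiv\beta^E\omega\tau_\emptyset\pmod{\fa_\beta}.
\end{equation}

\eqref{ITEM:Rank}: All slices lie in $\fa_\beta+(v_\emptyset)$, so the partition rank is at most $r+1$. If the limit of an $r$-ideal contained the slices, then it would contain $\mathsf F$, by Lemma \ref{LEM:Local}(i) and the choice of $Q$. Proposition \ref{PROP:Rigid} excludes this, so the border partition rank is at least $r+1$.

\eqref{ITEM:Drop}: The substitution given by $W$ kills a nonzero form $\sum_Ec_Ev_E$. A nonzero multilinear polynomial cannot vanish on all of $\{0,1\}^D$, so we may choose $\beta$ with $\sum_Ec_E\beta^E\neq0$. By \eqref{EQN:Targets}, the images of the generators of $\fa_\beta$ generate an $r$-ideal which contains the image of $\omega\tau_\emptyset$. By \eqref{EQN:Targets} again, it contains the image of every $\omega\tau_E$. Hence it contains all slices of $\T\times_1W$.

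\eqref{ITEM:Degree}: Let $\Phi$ be such a polynomial. Let $W$ be diagonal, with entries $t_i$ for $i\in\Sigma$ and $1$ elsewhere. By \eqref{ITEM:Drop}, the polynomial $\Phi(\T\times_1W)$ vanishes whenever some $t_i$ is zero. It is therefore divisible by $\prod_{i\in\Sigma}t_i$. Its degree is less than $|\Sigma|$, so it is zero, and in particular $\Phi(\T)=0$. By \eqref{ITEM:Rank}, $\T$ lies outside the closure. \qed

\section{Existence of Pseudoskeletons}\label{SEC:Upper}

We next show that Theorem \ref{THM:Lower} has the right shape, for border rank as well as for rank. Say that an exact or approximate decomposition of a subtensor \emph{extends} if its factors are the restrictions of the factors of a decomposition of the same kind of the whole tensor.

\begin{theorem}\label{THM:Upper}
Let $\T_1,\dots,\T_s\in\F^{d_1\times\cdots\times d_n}$, let $r\geq1$, and put $M=r^{2^{n-3}}+1$. There are sets $I_j\subset[d_j]$ with $|I_j|\leq sM^{n-1}$ which have the following property. Let $\T$ be a linear combination of $\T_1,\dots,\T_s$ over any extension field $\K$ of $\F$. Then every exact or approximate decomposition of $\T(I_1,\dots,I_n)$ over $\K$ of length at most $r$ extends to $\T$. If only slice rank decompositions are considered, one may take $M=r+1$.
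\end{theorem}

The sets are row bases of generic sketches. Let $\Omega_k$ be a $\min(M,d_k)\times d_k$ matrix of independent indeterminates, and let $\Omega$ denote the substitution given by these matrices in the modes $k\in[n-1]$.

\begin{lemma}\label{LEM:Sketch}
Let $\fa$ be an $r$-ideal over $\K((\eps))$, and let $f$ be a form of full type over $\K$. If $\Omega(f)$ lies in the ideal generated by $\Omega(\ov\fa)$ over $\K(\Omega)$, then $f\in\ov\fa$. If the generators of $\fa$ are linear or of full type, this holds with $M=r+1$.
\end{lemma}

\begin{proof}
Suppose that $f\notin\ov\fa$. Complete each $\Omega_k$ to a square matrix of indeterminates, and let $\K'$ be the field which their entries generate over $\K$. The square matrices give an invertible change of variables over $\K'$. It carries the extension of $\ov\fa$ to the limit of an $r$-ideal over $\K'((\eps))$, and this limit omits the image of $f$. By Lemmas \ref{LEM:Count} and \ref{LEM:Local}(ii), nonmembership persists when we keep a suitable set of $\min(M,d_k)$ variables in each mode $k$. This amounts to keeping the corresponding rows of the square matrices. Permuting rows is an automorphism of $\K'$ over $\K$, so we may keep the rows of $\Omega_k$.
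\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Upper}]
Write $\T^{j}=\T(I_1,\dots,I_j,:,\dots,:)$. Suppose that $I_1,\dots,I_{j-1}$ have been chosen, and take matrices $\Omega_k$ as above for the current side lengths. Form $C_j$ by placing side by side the unfoldings
\[\big(\T_t^{j-1}\times_{k\neq j}\Omega_k\big)_{(j)},\qquad t\in[s].\]
This matrix has at most $sM^{n-1}$ columns. Choose a nonempty $I_j$ of at most this size such that $U_j=C_j(I_j,:)$ has the same rank as $C_j$. The matrix pseudoskeleton decomposition over the field $\F(\Omega)$ then gives
\begin{equation}\label{EQN:CUR}
C_j=C_jU_j^\sim U_j.
\end{equation}

It suffices to extend decompositions from $\T^j$ to $\T^{j-1}$, for $j=n,\dots,1$. Write an approximate decomposition of $\T^j$ as $\sum_kf_kg_k$. Here $f_k$ is the factor of the $k$-th term which involves mode $j$, and $g_k$ is the product of its other factors. Let $\fa$ be generated by the $g_k$. The mode-$j$ slices of $\T^{j-1}$ indexed by $I_j$ lie in $\ov\fa$. By \eqref{EQN:CUR}, the sketch of any other slice is a linear combination of their sketches. Lemma \ref{LEM:Sketch}, with mode $j$ singled out, shows that all slices lie in $\ov\fa$.

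For $i\notin I_j$, the $i$-th slice therefore has a lift $\sum_kc_{k,i}g_k$. Replacing $f_k$ by $f_k+\sum_{i\notin I_j}x_{j,i}c_{k,i}$ gives the extension. For an exact decomposition, $\ov\fa$ is generated by the $g_k$ over $\K$, and we use the slices themselves in place of lifts. For a slice rank decomposition, each $g_k$ is linear or of full type.
\end{proof}

In particular, for every family $\mathsf P$ and every linear combination $\T$, the $\mathsf P$-rank of the core is at least the minimum of $r+1$ and the $\mathsf P$-rank of $\T$. This is the assertion of \cite[Conjecture 3.8]{Karam}, and we obtain it for border ranks too.

Let $\kappa_n(r)$ be the least $k$ such that every $n$-mode tensor over $\F$ of partition rank greater than $r$ has a subtensor of partition rank greater than $r$ with all sides at most $k$. Theorems \ref{THM:Lower} and \ref{THM:Upper} combine as follows.

\begin{corollary}
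For every field and every $n\geq9$,
\[\tfrac12(3/2)^{\lfloor(n-9)/2\rfloor}\leq\limsup_{r\to\infty}\frac{\log\kappa_n(r)}{\log r}\leq(n-1)2^{n-3}.\]
Both bounds also hold for border partition rank, and also when subtensors are replaced by arbitrary compressions $\T\times_{j=1}^nW_j$.
\end{corollary}

\section{Slice Rank and Schur Complements}\label{SEC:Other}

\subsection{Slice rank}

Define $\kappa_n^{\mathrm{sl}}(r)$ in the same way as $\kappa_n(r)$, using slice rank. Here the exponent is linear in $n$, and we can find it exactly.

\begin{theorem}\label{THM:Slice}
For every field, every $n\geq3$ and every $r\geq n-1$,
\[\Big(\frac r{3n}\Big)^{n-1}\leq\kappa_n^{\mathrm{sl}}(r)\leq(r+1)^{n-1}.\]
\end{theorem}

\begin{proof}
The upper bound is contained in Theorem \ref{THM:Upper}. For the lower bound, note that the slice rank is the minimum of $\dim L$ plus the dimension of the span of the slices modulo $(L)$. Here $L$ ranges over the spaces spanned by linear forms in single modes $j\in[n-1]$. By Lemma \ref{LEM:Weights}, a tensor whose slices form a weighted family has slice rank $\min_X\cost(X)$.

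Let $m$ be the largest integer with $r_0=(n-1)(2m-1)\leq r$, so that $m\geq r/(3n)$. For each $j\in[n-1]$, take variables $x_{j,i}$ in mode $j$ and $x'_{j,i}$ in one other mode of $[n-1]$, where $i\in[m]$. Let $\langle\mu\rangle$ denote the monomial $\mu$ completed to full type by new variables which are used nowhere else. Take as slices the forms
\[f_{j,i}=\langle x_{j,i}\rangle+\langle x'_{j,i}\rangle,\qquad
\langle x_{j,i}x'_{j,i'}\rangle\quad(i\neq i'),\]
the $m^{n-1}$ \emph{transversals} $x_{1,i_1}\cdots x_{n-1,i_{n-1}}$, and $r-r_0$ further monomials in disjoint new variables. The $f_{j,i}$ have disjoint sets of variables, and their monomials have degree at least two. Generic weights which make them homogeneous are therefore distinct, and the family is weighted.

Given $X$, let $k_j$ be the number of $i$ for which neither $x_{j,i}$ nor $x'_{j,i}$ is in $X$. The form $f_{j,i}$ and its variables contribute at least $1$ to the cost for these $i$, and at least $2$ for the others. Each ordered pair of distinct such indices contributes at least $1$ more, through $\langle x_{j,i}x'_{j,i'}\rangle$ or its new variables. The total for this $j$ is at least
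\[2m-k_j+k_j(k_j-1)=2m-1+(k_j-1)^2.\]
If every $k_j$ equals $1$, then some transversal lies outside $(X)$. The further monomials contribute at least $r-r_0$. Thus the slice rank is at least $r+1$.

Now delete the transversal with indices $(i_1,\dots,i_{n-1})$. The set $X=\{x_{j,i},x'_{j,i}:i\neq i_j\}$ has cost $r$ for the remaining family. So a subtensor of slice rank greater than $r$ must retain the indices of all $m^{n-1}$ transversals.
\end{proof}

\subsection{Schur complements}

Suppose that a nonsingular core of a matrix gains no rank when it is bordered by any one row and column. Then its Schur complement vanishes, and the pseudoskeleton decomposition is exact \cite[Theorem 3.1]{Hamm}. Draisma and Karam \cite[Question 1.2]{DK} asked for a weak analogue. If an $r\times\cdots\times r$ core and all its borderings have partition rank $r$, is the partition rank of the complementary block bounded in terms of $n$ and $r$? The answer is no.

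\begin{proposition}
Let $n\geq3$ and let $\mathcal E$ be any $n$-mode tensor with entries in $\{0,1\}$. There is a tensor with a $2\times\cdots\times2$ core and complementary block $\mathcal E$ such that the core has partition rank $2$, as does every subtensor obtained from it by adding one index in each mode.
\end{proposition}

\begin{proof}
Let $a_1,a_2$ and $b_1,b_2$ be the core variables of modes $1$ and $2$. For $i=1,2$, let $c_i$ be the product of the $i$-th core variables of modes $3,\dots,n$. Let $x$ and $y$ be the sums of the remaining variables of modes $1$ and $2$, and let $z$ be the product of the corresponding sums for modes $3,\dots,n$. Set
\[\T=a_1(b_1c_2+b_2c_1)+a_2b_1c_1+xb_1c_2+a_1yz+\mathcal E.\]
The core is the sum of the first two terms. It is irreducible because $b_1c_2+b_2c_1$ and $b_1c_1$ are coprime, so it has partition rank $2$. In a bordering, $x,y,z$ become monomials and $\mathcal E$ becomes $0$ or $xyz$. The bordered tensor is accordingly
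\[a_1(b_1c_2+b_2c_1+yz)+b_1(a_2c_1+xc_2)\quad\text{or}\quad(a_1+x)(b_1c_2+yz)+c_1(a_1b_2+a_2b_1).\qedhere\]
\end{proof}

A diagonal tensor with $k$ nonzero entries has partition rank $k$ \cite{Naslund}, so the partition rank of $\mathcal E$ can be arbitrarily large.

\end{document}
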